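# Rigidity of the Solution Set and the No-Good Pole of Grokking on Latin Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

In grokking, a network fits part of a table long before it predicts the rest. Gu et al. (2026) model the outcome by the set of all minimum-norm interpolators, called endpoints. They prove that all endpoints generalise on abelian group tables and that not all do on a uniformly random Latin square. They ask whether *any* endpoint generalises there. We show that the endpoint set is rigid: given the observations of a Latin square of order $q$, a further $q^{2-c}$ bits determine any endpoint to precision $q^{-c}$. We then strengthen both halves of their theorem. (1) On a uniformly random Latin square, with high probability, no endpoint is correct with margin above $q^{-c}$ on more than an $O(q^{-c})$ fraction of held-out cells, and every endpoint has held-out cross-entropy at least $\log q-O(1)$. (2) On every family of finite groups, abelian or not, all endpoints generalise. The first result answers their question except for wins by margins of at most $q^{-c}$, which remain open.

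## 1 Introduction

A network trained with weight decay on part of an operation table can stay at chance on the other entries for a long time and then learn them (Power et al., 2022). This is *grokking*. Gu et al. (2026) study where such training ends. Their tasks are Latin squares, and their object is the *endpoint set*: all networks of least parameter norm that fit the observed cells with unit margin. An instance is all-good, mixed or no-good according to whether all, some but not all, or none of the endpoints generalise.

Their main theorem has two poles. Cyclic addition, and by a corollary every abelian group family, is all-good. A uniformly random Latin square defeats every learner that sees only the observations, so it is not all-good. The second statement concerns one endpoint at a time, chosen without the hidden labels. It does not exclude a huge endpoint set containing a member that matches those labels. We take up the question left in their Remark 4.8: *can an endpoint chosen with knowledge of the whole square generalise on a random Latin square?*

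A rough bound on the norm cannot answer this. Some network within a polylogarithmic factor of the minimum norm is correct on the entire random square (Remark 4.8 below). A proof has to use minimality.

Once the hidden layer is fixed, the best head solves a strongly convex problem, so the observations determine it. However, the hidden layer has about $q^3$ parameters, far more than are needed to store the square. Our main lemma replaces any network by a *minorant*, a network of almost the same norm whose scores are never larger and whose hidden layer has only $q^{2-c}$ parameters. Lowering a wrong label's score does no harm, and the Latin property ensures that the true labels lose little. The minorant of an endpoint is therefore almost optimal, and strong convexity pins down its head. Thus the endpoints lie near a short list computed from the observations, and a random square is far from all of that list.

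**Contributions.**

- A rigidity theorem for the endpoint set, valid for every Latin square and every mask.
- The no-good pole at resolution $q^{-c}$: on a uniform Latin square, all endpoints and all near-minimisers fail simultaneously.
- The all-good pole for every finite group family and for many non-group squares. The network used in the proof memorises the table modulo an abelian subgroup.

We do not exclude endpoints whose correct predictions all win by at most $q^{-c}$. We show that almost all such wins must be near-ties among linearly many labels.

**Paper Organization.** Section 2 discusses earlier work and Section 3 fixes the model. Section 4 states the results and derives them from five lemmas. Section 5 treats non-group squares and near-ties. Appendix A proves the lemmas and states the external results.

## 2 Related Work

The model, the three phases and the terms *carrier*, *atlas* and *notch* come from Gu et al. (2026). So does the idea of splitting the hidden layer by singular values and sampling both parts. Their Appendix E.3 leaves non-abelian carriers open, and reports a separate multiscale argument that a carrier of cost $o(q^{3/2}/\log q)$ suffices for all-goodness. Our Lemmas 4.4 and 4.7 are of that type, and we do not claim this threshold as new.

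*Work on group tasks* includes generalisation bounds for quadratic networks on modular addition (Mohamadi et al., 2024) and analyses of the representations that networks select (Morwani et al., 2024; He et al., 2026). Stander et al. (2024) find coset circuits in trained networks. Our group carrier also uses cosets.

*Work on solution sets* shows that minimum-norm ReLU interpolators need not be unique (Savarese et al., 2019) and describes two-layer optima through convex programs (Mishkin and Pilanci, 2023). Closest in spirit, Nakhleh et al. (2024) prove generic uniqueness for univariate inputs with several outputs, and relate many-output problems to kernel regression. Here the trainable embedding makes the cost non-convex, and we bound the entropy of the solution set.

*Work on random Latin squares* often compares upper and lower permanent bounds (for example Linial and Luria, 2016). The count of partial squares in Lemma 4.6 follows Ghandehari, Hatami and Mahmoodian (2005).

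## 3 Tasks, Endpoints and Resolution

### 3.1 The endpoint set

Let $[q]=\{0,\dots,q-1\}$, $X=[q]^2$ and $N=q^2$, and let $\mathcal L_q$ be the set of Latin squares $C:X\to[q]$. For fixed $\alpha\in(0,1)$, the mask $\Omega\subseteq X$ is uniform among sets of size $\lfloor\alpha N\rfloor$ and independent of $C$. The held-out set is $T=X\setminus\Omega$. The dataset $\mathcal D$ is the restriction of $C$ to $\Omega$. A *table* is a map $F:X\to\mathbb R^q$, with margins
$$\operatorname{mar}(F,x)=F_{C(x)}(x)-\max_{a\ne C(x)}F_a(x).$$
It is *feasible* if all its margins on $\Omega$ are at least $1$.

The model of Gu et al. is $F(u,v)=A\,\sigma(W(E_U(u)+E_V(v)))$, with $\sigma=\mathrm{ReLU}$, embedding dimension $2q+1$ and hidden width $N$. An *endpoint* is a feasible choice of $(E_U,E_V,W,A)$ minimising the sum of the squared Frobenius norms.

We use their reduced form. Put $\xi_{(u,v)}=e_u+e_{q+v}\in\mathbb R^{2q}$. A *network* of width $h$ is a pair $A\in\mathbb R^{q\times h}$, $Z\in\mathbb R^{h\times2q}$, with table $x\mapsto A\sigma(Z\xi_x)$. Its *rank* is that of $Z$. Its *cost* is $\|A\|_F\|Z\|_*$, where $\|\cdot\|_*$ is the nuclear norm. Let $J_*$ be the least cost of a feasible network of width at most $N$. By Lemma 3.2 of Gu et al., the table of every endpoint is computed by a network of cost $J_*$.

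A *near-endpoint* is a feasible network, of any finite width, with cost at most $J_*+q^{3/2-1/200}$.

### 3.2 Phases at a resolution

For $\gamma\ge0$, let $\mathrm{Acc}^\gamma_T(F)$ be the fraction of $x\in T$ with $\operatorname{mar}(F,x)>\gamma$. Fix $\tau\in(0,1)$ and call $F$ *good at resolution $\gamma$* if $\mathrm{Acc}_T^\gamma(F)\ge\tau$. This defines the three phases at resolution $\gamma$. Those of Gu et al. are the case $\gamma=0$. We also record how many labels compete with the true one:
$$R_\gamma(F,x)=\#\{a:\ F_a(x)\ge F_{C(x)}(x)-\gamma\}.$$
Thus $R_\gamma(F,x)=1$ exactly when $\operatorname{mar}(F,x)>\gamma$.

### 3.3 Two norms and three elementary facts

Throughout, $q$ is sufficiently large, $B_q=q^{3/2}\log^3q$, and $\tilde O$ hides absolute constants and absolute powers of $\log q$. The *entropy* of a cover or net is the logarithm of its size. Define
$$\|F\|_{2,\infty}^2=\frac1N\sum_x\|F(x)\|_\infty^2,\qquad 
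\|F\|_{\rm Lat}^2=\max_{L\in\mathcal L_q}\frac1N\sum_xF_{L(x)}(x)^2 .$$

**Comparisons.** Averaging over the cyclic shifts of the symbols of one square gives
$$\frac1{qN}\sum_{x,a}F_a(x)^2\le\|F\|_{\rm Lat}^2\le\|F\|_{2,\infty}^2.\tag{1}$$
Let $M$ be a matrix with $2q$ columns. Then
$$\frac1N\sum_x\|M\xi_x\|_2^2\le\frac2q\|M\|_F^2,\qquad \|x\mapsto M\xi_x\|_{\rm Lat}^2\le\frac2N\|M\|_F^2.\tag{2}$$
In the second bound $M$ has $q$ rows, and we use that each symbol meets each row and column of a Latin square once.

**Sums.** A network of cost $J$ can be rescaled so that $\|A\|_F^2=\|Z\|_*=J^{2/3}$. Stacking two such networks adds their tables and widths, at most adds their ranks, and costs at most $(J_1^{2/3}+J_2^{2/3})^{3/2}$. Hence, for $\varepsilon\le1$,
$$J_1=\tilde O(q^{3/2}),\quad J_2=\tilde O(\varepsilon q^{3/2})\quad\Longrightarrow\quad\text{cost of the sum}\le J_1+\tilde O(\varepsilon^{2/3}q^{3/2}).\tag{3}$$

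**Nets.** Any set of $h\times2q$ matrices of rank at most $r$ and Frobenius norm at most $q$ contains a Frobenius $q^{-3}$-net of itself with entropy
$$O(r(h+q)\log q).\tag{4}$$
To see this, factor through $\mathbb R^r$ and take volumetric nets of the two factors.

## 4 The Two Poles for the Whole Endpoint Set

**Informal Results.** Fix the observed fraction and the threshold, and take any resolution between $q^{-c}$ and $1/2$. Then uniform Latin squares are no-good and all finite group families are all-good. The group statement also holds at resolution zero.

### 4.1 The main results

We have not optimised the exponents.

**Theorem 4.1 (Two poles).** *Fix $\alpha,\tau\in(0,1)$, put $c=10^{-4}$ and $\gamma=q^{-c}$, and let $q\to\infty$.*

*(i) (Uniform Latin squares defeat every endpoint.) Let $C$ be uniform on $\mathcal L_q$. With probability at least $1-\exp(-q^{2-2c})$, even conditionally on the mask, every near-endpoint $F$ satisfies*
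$$\#\{x\in T:\ R_\gamma(F,x)\le k\}\le\bigl(6(k/q)^{1/3}+\gamma/2\bigr)N\qquad\text{for all }1\le k\le q.\tag{5}$$
*On this event*
$$\max_{F\text{ an endpoint}}\mathrm{Acc}_T^\gamma(F)\le\frac{q^{-c}}{1-\alpha},$$
*so the instance is no-good at resolution $\gamma$. Moreover, for every near-endpoint and every $0\le b\le q^c$, the mean held-out cross-entropy of $\operatorname{softmax}(bF)$ is at least $\log q-20/(1-\alpha)$.*

*(ii) (All finite groups are all-good.) There is an absolute $c'>0$ with the following property. If $C$ is the multiplication table of any group of order $q$, then with probability $1-o(1)$ every endpoint has margin above $1/2$ on all but $2e^{-c'\sqrt{\log q}}N$ cells. The instance is then all-good at every resolution in $[0,1/2]$.*

Uniform guessing has cross-entropy $\log q$, so no endpoint in (i) improves on it by more than a constant. Part (i) rests on a deterministic statement.

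**Theorem 4.2 (Rigidity).** *Let $\mathcal D$ be the restriction of any Latin square to any set of cells. There is a family $\mathcal A(\mathcal D)$ of at most $\exp(q^{2-1/2000})$ tables, depending only on $\mathcal D$, such that every near-endpoint $F$ satisfies $\|F-\hat F\|_{\rm Lat}\le q^{-1/2000}$ for some $\hat F\in\mathcal A(\mathcal D)$.*

#### 4.1.1 Rigidity: a carrier, an atlas and a minorant

The first lemma prices the memorisation of an arbitrary table. The norms of $H$ and of its coordinate functions $H_a$ are unnormalised.

**Lemma 4.3 (Universal carrier).** *Let $\Gamma$ be an abelian group of order at most $N$. Let $f,g:[q]\to\Gamma$, $H:\Gamma\to\mathbb R^q$ and $\delta>0$. Some network is within $\delta$ of $(u,v)\mapsto H(f(u)+g(v))$ in every entry, with*
$$\text{cost }O\bigl(\sqrt q\,\|H\|_F\log^{5/2}q\bigr),\qquad
\text{width }\tilde O\Bigl(1+\max_a\bigl(\|H_a\|_2^2/\delta^2+\|H_a\|_1/\delta\bigr)\Bigr).$$

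With $\Gamma=\mathbb Z_q^2$ this applies to every table. Taking $H(x)=2e_{C(x)}$ and $\delta=1/2$ shows that every Latin square has a network of width $\tilde O(q)$ and cost at most $B_q/2$ with unit margins on all of $X$. In particular $J_*\le B_q/2$.

The second lemma says that networks much cheaper than this carry little information.

**Lemma 4.4 (Atlas of cheap networks).** *Let $q^{-1/2}\le\eta\le1$ and $\delta>0$. The tables of networks of cost at most $\delta\eta q^{3/2}$, of any width, have a $\delta$-cover in $\|\cdot\|_{2,\infty}$ with entropy $\tilde O(\eta N)$.*

The endpoints of a random square are too expensive for Lemma 4.4. The third lemma applies to them, and is the main new ingredient.

**Lemma 4.5 (Minorant).** *Let $F$ be a network of any width and of cost $J\le B_q$. There is a network $F'$ of width at most $2q^{81/80}$, rank at most $2q^{39/40}$ and cost at most $J+q^{3/2-1/200}$ such that*
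$$F'\le F\ \text{ in every entry},\qquad\|F-F'\|_{\rm Lat}\le q^{-1/200}.$$

Two features matter. Width times rank is polynomially smaller than $N$, and the cost grows only by a lower-order term. Sampling $q^{81/80}$ neurons handles the leading singular directions of $Z$. We split the effect of the other directions into a flat part, which a small network reproduces, and a spiky part, which we only bound from below.

*Proof of Theorem 4.2.* Put $\eta=q^{-1/200}$. Define the *deficit* of a table by
$$\Delta(G)=\Bigl(\frac1N\sum_{x\in\Omega}(1-\operatorname{mar}(G,x))_+^2\Bigr)^{1/2}.$$
This function is determined by $\mathcal D$. It is convex in $G$ and $2$-Lipschitz for $\|\cdot\|_{2,\infty}$.

**Step 1: a small deficit can be repaired.** Suppose that a network $G$ has width at most $N/2$, cost $J\le B_q$ and deficit at most $2\eta$. We claim
$$J_*\le J+\tilde O(\sqrt\eta\,q^{3/2}).\tag{6}$$
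Let $H(x)=(1-\operatorname{mar}(G,x))_+e_{C(x)}$ on $\Omega$ and $H(x)=0$ elsewhere. Then $\|H\|_F\le2\eta q$ and $\|H_a\|_1\le2\eta N$. Lemma 4.3 approximates $H$ within $\sqrt\eta$ at cost $\tilde O(\eta q^{3/2})$ and width $\tilde O(\sqrt\eta N)\le N/2$. Adding this network to $G$ gives margins at least $1-2\sqrt\eta$ on $\Omega$. Divide the head by $1-2\sqrt\eta$ and apply (3) to obtain (6).

**Step 2: the hidden layer comes from a fixed list.** Put $h=\lfloor2q^{81/80}\rfloor$. Let $\mathcal Z$ be a $q^{-3}$-net in the set of $h\times2q$ matrices of rank at most $2q^{39/40}$ and nuclear norm at most $\sqrt q$. By (4) its entropy is $\tilde O(q^{2-1/80})$.

Let $F$ be a near-endpoint and let $F'=(A',Z')$ be its minorant, padded to width $h$. Scale it so that $\|Z'\|_*\le\sqrt q$ and
$$\sqrt q\,\|A'\|_F\le J_*+2\eta q^{3/2}\le B_q.\tag{7}$$
No rival's score has increased, so on $\Omega$ we have $1-\operatorname{mar}(F',x)\le(F-F')_{C(x)}(x)$. Hence $\Delta(F')\le\|F-F'\|_{\rm Lat}\le\eta$.

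Choose $\hat Z\in\mathcal Z$ within $q^{-3}$ of $Z'$, and write $F_A$ for the table of $(A,\hat Z)$. Then $\|F_{A'}-F'\|_{2,\infty}\le\sqrt2q^{-3}\|A'\|_F\le1/q$. It follows that $\Delta(F_{A'})\le2\eta$.

**Step 3: the data almost determine the head.** The set $\{A:\Delta(F_A)\le2\eta\}$ is closed and convex, and contains $A'$. Its element $\hat A$ of least Frobenius norm depends only on $(\mathcal D,\hat Z)$. Apply (6) to $(\hat A,\hat Z)$ and compare with (7):
$$0\le\|A'\|_F-\|\hat A\|_F\le\tilde O(\sqrt\eta\,q).$$
Minimality of $\hat A$ gives $\langle\hat A,A'-\hat A\rangle\ge0$. Therefore
$$\|A'-\hat A\|_F^2\le\|A'\|_F^2-\|\hat A\|_F^2=\tilde O(\sqrt\eta\,q^2).$$

**Step 4: the remainder is cheap.** The difference $F_{A'}-F_{\hat A}$ is the table of $(A'-\hat A,\hat Z)$. Its cost is $\tilde O(q^{3/2-1/800})\le q^{3/2-1/900}$. Let $\mathcal B$ be the cover from Lemma 4.4 with both parameters equal to $q^{-1/1800}$. Define $\mathcal A(\mathcal D)$ as the set of all tables $F_{\hat A}+G$, where $G\in\mathcal B$ and $\hat Z$ ranges over the members of $\mathcal Z$ for which $\hat A$ exists. Its entropy is $\tilde O(q^{2-1/1800})$. By (1), $F$ is within $\eta+1/q+q^{-1/1800}\le q^{-1/2000}$ of one of its members. ∎

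#### 4.1.2 Uniform Latin squares: counting against lists

**Lemma 4.6 (List counting).** *Fix a mask and $\kappa>0$. Suppose a rule maps each dataset $\mathcal D$ to lists $L_{\mathcal D}(x)\subseteq[q]$, $x\in T$, each of size at most $\kappa q$. For uniform $C\in\mathcal L_q$,*
$$\mathbb P\bigl[\#\{x\in T:C(x)\in L_{\mathcal D}(x)\}\ge6\kappa^{1/3}N\bigr]\le\exp\bigl(O(q\log^2q)-6\kappa^{1/3}N\bigr).$$

The counting bound of Gu et al. has a prefactor $(2e^2)^N$. Removing it is what gives a polynomial rate in Theorem 4.1(i).

*Proof of Theorem 4.1(i).* Fix the mask. Since $\gamma^5=q^{-1/2000}$, we can enumerate $\mathcal A(\mathcal D)$, with repetitions, by indices $j\le\exp(\gamma^5N)$. For an index $j$ with table $\hat F$ and an integer $k\le q$, put $\kappa=k/q+\gamma^4$ and
$$L_{\mathcal D}(x)=\bigl\{y:\ \#\{a:\hat F_a(x)\ge\hat F_y(x)\}\le\kappa q\bigr\}.$$
These lists have size at most $\kappa q$. By Lemma 4.6, outside an event of probability
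$$q\exp\bigl(\gamma^5N+O(q\log^2q)-6\gamma^{4/3}N\bigr)\le\exp(-\gamma^2N),$$
the lists of every pair $(j,k)$ contain the true label at fewer than $6\kappa^{1/3}N$ held-out cells.

Let $F$ be a near-endpoint and choose $\hat F$ with $\|F-\hat F\|_{\rm Lat}\le\gamma^5$. Call $(x,a)$ *bad* if $|F_a(x)-\hat F_a(x)|>\gamma/2$. The pair $(x,C(x))$ is bad for at most $4\gamma^8N$ cells. By (1) there are at most $4\gamma^8qN$ bad pairs, so at most $4\gamma^4N$ cells have more than $\gamma^4q$ bad labels.

Take any other held-out cell $x$, and put $y=C(x)$. If $\hat F_a(x)\ge\hat F_y(x)$, then either $(x,a)$ is bad or $F_a(x)\ge F_y(x)-\gamma$. So $R_\gamma(F,x)\le k$ implies $y\in L_{\mathcal D}(x)$. The left side of (5) is thus at most $(6(k/q)^{1/3}+6\gamma^{4/3}+8\gamma^4)N$. This proves (5), and the case $k=1$ gives the accuracy bound.

If $0\le b\le1/\gamma$, the softmax probability of the true label is at most $e/R_\gamma(F,x)$. By (5),
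$$\sum_{x\in T}\log\frac q{R_\gamma(F,x)}=\int_0^{\log q}\#\{x\in T:R_\gamma(F,x)\le qe^{-s}\}\,ds\le(18+\gamma\log q)N\le19N.$$
The mean cross-entropy is therefore at least $\log q-1-19/(1-\alpha)$. ∎

#### 4.1.3 Finite groups: folding along an abelian subgroup

**Lemma 4.7 (Notch).** *For every sufficiently large absolute constant $K$ the following holds. Fix $\alpha$ and let $\log^Kq\le k\le q$. With probability $1-o(1)$ over the mask, uniformly in the fixed square $C$, every feasible network of cost at most $B_q/\sqrt k$ has margin above $1/2$ on all but $2k^{-1/5}N$ cells.*

So it suffices to beat memorisation by a polylogarithmic factor. Call $C$ *$k$-folded* if there are an abelian group $\Gamma$ with $|\Gamma|\le N/k$ and maps $f,g:[q]\to\Gamma$, $\ell:\Gamma\to[q]$ such that
$$C(u,v)=\ell(f(u)+g(v))\quad\text{outside at most $N/k$ cells.}$$

*Proof of Theorem 4.1(ii).* First let $C$ be any $k$-folded square with $\log^Kq\le k\le q$. Write $e_{C(u,v)}=H(f(u)+g(v))+H'(u,v)$, where $H(\omega)=e_{\ell(\omega)}$. Both $H$ and $H'$ have entries in $\{0,\pm1\}$, and each has at most $2N/k$ non-zero entries. Approximate each within $1/8$ by Lemma 4.3, add the two networks, and double the head. The result has unit margins on $X$ and cost at most $B_q/\sqrt k$. Its width is $\tilde O(N/k)$, which is at most $N$ when $K$ is large. Hence $J_*\le B_q/\sqrt k$ for every mask, and Lemma 4.7 applies to all endpoints.

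Now let $G$ have order $q$, and let $G_0$ be an abelian subgroup of order $k$. Choose left coset representatives $s_i$ and right coset representatives $s'_j$, indexed by $\mathbb Z_{q/k}$. Write $u=s_ib$ and $v=b's'_j$ with $b,b'\in G_0$. The product $uv=s_i(bb')s'_j$ depends only on $(i,bb',j)$. This triple is the sum of $f(u)=(i,b,0)$ and $g(v)=(0,b',j)$ in
$$\Gamma=\mathbb Z_{q/k}\times G_0\times\mathbb Z_{q/k},\qquad|\Gamma|=N/k.$$
So the table of $G$ is $k$-folded. By Pyber's theorem (E5) we may take $k\ge\exp(5c'\sqrt{\log q})$ for an absolute $c'>0$. This eventually exceeds $\log^Kq$. ∎

**Remark 4.8 (Near-minimality is needed).** On a uniform square, Theorem 4.1(i) and Lemma 4.7 together force $J_*>B_q/\log^{K/2}q$ with probability $1-o(1)$. Lemma 4.3 gives a network of cost at most $B_q$ with unit margins on the whole square. Thus a perfect network exists within a polylogarithmic factor of the optimal cost, while every feasible network within a factor $1+q^{-1/100}$ satisfies (5).

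**Remark 4.9 (Other ensembles).** The proof of (i) uses only that each square has probability at most $(e^2/q)^N$. It applies to every law on $\mathcal L_q$ with this property.

## 5 Beyond the Poles: Folded Squares and Near-Ties

**Non-group squares.** The proof of (ii) covers every $k$-folded square with $\log^Kq\le k\le q$. Suppose $k$ divides $q$, and choose any Latin squares $L_s$ of order $q/k$ for $s\in\mathbb Z_k$. Then
$$C\bigl((i,b),(j,b')\bigr)=\bigl(L_{b+b'}(i,j),\,b+b'\bigr)$$
is Latin and $k$-folded. By (E4) there are at least $(q/(e^2k))^{N/k}$ such squares. Along powers of two, the all-good pole therefore contains $\exp(N/\operatorname{polylog}q)$ squares, out of $\exp(\Theta(N\log q))$ in total.

**Resolution zero.** For fixed $\beta\in(0,1)$, let $\operatorname{tie}_\beta(F)$ be the fraction of held-out cells at which more than $\beta q$ labels score within $q^{-c}$ of the maximum. At a strictly correct cell the true label has the maximum score. So on the event of Theorem 4.1(i), every endpoint satisfies
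$$\mathrm{Acc}^0_T(F)\le\operatorname{tie}_\beta(F)+\frac{6\beta^{1/3}+q^{-c}}{1-\alpha}.$$
The no-good statement at resolution zero would follow if, for each fixed $\beta$, $\operatorname{tie}_\beta$ tended to zero in probability uniformly over endpoints. We have not proved this.

## 6 Conclusion

The observations of a Latin square determine its minimum-norm endpoints up to $q^{2-c}$ bits and precision $q^{-c}$. As a result, searching the endpoint set with knowledge of the hidden labels yields no network that generalises on a random square with margin above $q^{-c}$. The memorisation network used in that proof, folded along an abelian subgroup, also makes every finite group family all-good. Excluding broad near-ties would complete the classification of the uniform ensemble.

## References

- Barron, A. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory* 39.
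- Brègman, L. (1973). Some properties of nonnegative matrices and their permanents. *Soviet Math. Dokl.* 14.
- Ghandehari, M., Hatami, H., Mahmoodian, E. (2005). On the size of the minimum critical set of a Latin square. arXiv:math/0701015.
- Gu, Z., Zhao, L., Ma, T., Zhang, H., Su, W., Cao, Y., Hu, Y. (2026). Mapping the solution-set structure of grokking on Latin squares. arXiv:2610.35036.
- He, J., Wang, L., Zhang, F., Chen, S., Yang, Z. (2026). Neural networks provably learn spectral representations for group composition. arXiv:2606.02993.
- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *JASA* 58.
- Johnson, W., Lindenstrauss, J. (1984). Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.* 26.
- Linial, N., Luria, Z. (2016). Discrepancy of high-dimensional permutations. arXiv:1512.04123.
- van Lint, J., Wilson, R. (2001). *A Course in Combinatorics*, 2nd ed.
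- Mishkin, A., Pilanci, M. (2023). Optimal sets and solution paths of ReLU networks. *ICML*.
- Mohamadi, M., Li, Z., Wu, L., Sutherland, D. (2024). Why do you grok? *ICML*.
- Morwani, D., Edelman, B., Oncescu, C., Zhao, R., Kakade, S. (2024). Feature emergence via margin maximization. *ICLR*.
- Nakhleh, J., Shenouda, J., Nowak, R. (2024). The effects of multi-task learning on ReLU neural network functions. arXiv:2410.21696.
- Pajor, A., Tomczak-Jaegermann, N. (1986). Subspaces of small codimension of finite-dimensional Banach spaces. *Proc. AMS* 97.
- Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'analyse fonctionnelle*.
- Power, A., Burda, Y., Edwards, H., Babuschkin, I., Misra, V. (2022). Grokking: generalization beyond overfitting on small algorithmic datasets. arXiv:2201.02177.
- Pyber, L. (1997). How abelian is a finite group? In *The Mathematics of Paul Erdős I*.
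- Savarese, P., Evron, I., Soudry, D., Srebro, N. (2019). How do infinite width bounded norm networks look in function space? *COLT*.
- Stander, D., Yu, Q., Fan, H., Biderman, S. (2024). Grokking group multiplication with cosets. *ICML*.

## A Proofs

### A.1 The universal carrier

*Proof of Lemma 4.3.* We sample from a Fourier representation, as in Barron (1993).

**An exact representation.** Put $d=\lceil4\log_2q\rceil$. Binary expansion in each cyclic factor of $\Gamma$ gives elements $\omega_1,\dots,\omega_d$ and a map $b:\Gamma\to\{0,1\}^d$ with $\omega=\sum_jb_j(\omega)\omega_j$. For a character $\chi$, write $\chi(\omega_j)=e^{2\pi i\theta_j}$ with $\theta\in[0,1)^d$, and set
$$p_\chi(u,v)=\langle\theta,\,b(f(u))+b(g(v))\rangle\in[0,2d].$$
Then $\chi(f(u)+g(v))=e^{2\pi ip_\chi(u,v)}$.

Fix a smooth function $\varphi$ that vanishes for $p\le-1$ and equals $e^{2\pi ip}$ for $p\ge0$. Its second derivative is bounded, and $\varphi(p)=\int_{-1}^{2d}\varphi''(s)\sigma(p-s)\,ds$ for $p\le2d$. Let $\hat H(\chi)=\sum_\omega H(\omega)\overline{\chi(\omega)}$. For independent uniform $\chi$ and $s\in[-1,2d]$, Fourier inversion gives
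$$H(f(u)+g(v))=\mathbb E\bigl[\mathbf a\,\sigma(p_\chi(u,v)-s)\bigr],\qquad\mathbf a=(2d+1)\operatorname{Re}\bigl(\varphi''(s)\hat H(\chi)\bigr).$$
Here $p_\chi(x)-s=z^\top\xi_x$, with $z_u=\langle\theta,b(f(u))\rangle-s$ and $z_{q+v}=\langle\theta,b(g(v))\rangle$. The vector $z$ has entries $O(d)$ and is linear in $(\theta,s)\in\mathbb R^{d+1}$.

**Sampling.** Average $m$ independent copies. We have $\mathbb E|\hat H_a|^2=\|H_a\|_2^2$ and $|\hat H_a|\le\|H_a\|_1$. So coordinate $a$ of one copy has second moment $\tilde O(\|H_a\|_2^2)$ and size $\tilde O(\|H_a\|_1)$. For $m$ of the stated order, (E1) puts all $qN$ entries within $\delta$ of their means with probability at least $3/4$.

By Markov's inequality, the head has norm $O(d\|H\|_F/\sqrt m)$ with probability at least $1/2$. The hidden matrix has rank at most $d+1$ and Frobenius norm $O(d\sqrt{mq})$, hence nuclear norm $O(d^{3/2}\sqrt{mq})$. Multiplying gives the cost. ∎

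### A.2 The atlas of cheap networks

*Proof of Lemma 4.4.* By homogeneity take $\delta=1$, $\|Z\|_*\le\sqrt q$ and $\|A\|_F\le\eta q$. Let $L=\lceil\log_2(2q+1)\rceil$, and let $Z_j$ keep the largest $2^j-1$ singular values of $Z$. Then $Z_0=0$, $Z_L=Z$ and
$$F(x)=\sum_{j<L}A\psi_j(x),\qquad\psi_j(x)=\sigma(Z_{j+1}\xi_x)-\sigma(Z_j\xi_x).$$
It suffices to cover the possible $j$-th terms at radius $1/L$ with entropy $\tilde O(\eta N)$.

Put $Y=Z_{j+1}-Z_j$, which we may assume is non-zero. Its operator norm is at most $2^{-j}\sqrt q$, so $\|Y\|_F^2\le2^{-j}q$.

**Sampling neurons** (Maurey's method; Pisier, 1981). Draw $m=\lceil200L^2\eta^2N2^{-j}\rceil$ independent indices with probabilities $\pi_i=\|Y_{i\cdot}\|^2/\|Y\|_F^2$. Multiply the sampled columns of $A$ and rows of $Z_j,Z_{j+1}$ by $(m\pi_i)^{-1/2}$, and mark the results by tildes. Then $\tilde A\tilde\psi_j$ is an unbiased estimate of $A\psi_j$. Since $\sigma$ is $1$-Lipschitz, (2) gives
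$$\mathbb E\,\frac1N\sum_x\|\tilde A\tilde\psi_j(x)-A\psi_j(x)\|_2^2\le\frac{2\|A\|_F^2\|Y\|_F^2}{qm}\le\frac1{100L^2}.$$
The expected squared Frobenius norms of $\tilde A,\tilde Z_j,\tilde Z_{j+1}$ are at most $\eta^2N,q,q$. By Markov's inequality, some sample satisfies all four bounds multiplied by $5$. Its error in $\|\cdot\|_{2,\infty}$ is at most $1/(4L)$.

**Covering the hidden matrices.** Both sampled matrices have rank at most $r=\min(m,2^{j+1})$. Since $\eta^2\ge1/q$, we have $2^{j+1}m=\tilde O(\eta^2N)$. Hence $rm=\tilde O(\eta^2N)$ and $r=\tilde O(\eta q)$. By (4), rounding both matrices to a net of those with squared norm at most $5q$ has entropy $\tilde O(\eta N)$. It changes each score by $O(q^{-2})\le1/(4L)$.

**Covering the head.** Fix the rounded features $\hat\psi$. By (2), $N^{-1}\sum_x\|\hat\psi(x)\|_2^2\le40$. A standard Gaussian head $\mathbf G$ therefore has $\mathbb E\|\mathbf G\hat\psi\|_{2,\infty}=O(\sqrt{\log q})$. By (E2), the heads of norm at most $\sqrt5\eta q$ have a cover of radius $1/(2L)$ in the seminorm $A\mapsto\|A\hat\psi\|_{2,\infty}$, with entropy $\tilde O(\eta^2N)$. ∎

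### A.3 The minorant

*Proof of Lemma 4.5.* Assume $J>0$ and put $t=q^{1/40}$. Call $M\in\mathbb R^{q\times2q}$ an *envelope* of a table $P$ if
$$|P_a(x)|\le(M\xi_x)_a\ \text{ for all }a,x,\qquad\operatorname{rank}M=\tilde O(t^4),\qquad\|M\|_F=\tilde O(qt^{-1/4}).$$
A sum of boundedly many tables with envelopes has an envelope. We approximate $F$ up to such errors and then subtract the envelope.

**Step 1: core and tail.** Scale so that $\|Z\|_*=\sqrt q$ and $\|A\|_F=J/\sqrt q=\tilde O(q)$. Let $Z^0$ keep the largest $\lfloor q/t\rfloor$ singular values of $Z$, and put $Y=Z-Z^0$. The operator norm of $Y$, and hence the norm of each column, is at most $t/\sqrt q$. The *core* is $A\sigma(Z^0\xi_x)$, and the *tail* is $F$ minus the core.

**Step 2: sampling the core.** The singular value decomposition gives $Z^0=W\Phi$ with $\|W\|_F\le1$, $\|\Phi\|_F\le\sqrt q$ and $\operatorname{rank}\Phi\le q/t$. Let $a_i$ be the columns of $A$ and $w_i$ the rows of $W$. Put $S=\sum_i\|a_i\|\|w_i\|\le\|A\|_F$. If $S=0$, the core vanishes and we take $F_{\rm core}=0$.

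Otherwise draw $i$ with probability $\|a_i\|\|w_i\|/S$, and let $\bar a,\bar w$ be the unit vectors along $a_i,w_i$. The core equals $S\,\mathbb E[\bar a\,\sigma(\bar w^\top\Phi\xi_x)]$. Let $F_{\rm core}$ be the average of $m=\lceil q\sqrt t\rceil$ independent copies. It has head columns $S\bar a/\sqrt m$ and hidden rows $\bar w^\top\Phi/\sqrt m$. For every sample, its rank is at most $q/t$ and its cost is at most $S\|\Phi\|_F\le J$.

Let $b\in\mathbb R^{2q}$ list the column norms of $\Phi$. Then $\|b\|\le\sqrt q$ and $|\bar w^\top\Phi\xi_x|\le b^\top\xi_x$. Put $\nu_a=S(\mathbb E\,\bar a(a)^2)^{1/2}$, so that $\|\nu\|=S$. By (E1), some sample has error at most
$$O(\log q)\,\bigl(\nu_a/\sqrt m+S/m\bigr)\,b^\top\xi_x$$
at every entry $(a,x)$. This bound is given by a rank-one matrix of Frobenius norm $\tilde O\bigl((S/\sqrt m+S\sqrt q/m)\sqrt q\bigr)=\tilde O(qt^{-1/4})$. So the error has an envelope.

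**Step 3: the gates of the tail are averages of products.** Coordinate $a$ of the tail is
$$\sum_iA_{ai}\,(Y_{iu}+Y_{i,q+v})\,\Theta_i(u,v),\qquad\Theta_i(u,v)=\int_0^1\mathbf 1\bigl\{((Z^0+\theta Y)\xi_{(u,v)})_i>0\bigr\}\,d\theta\in[0,1].$$
For fixed $i$ and $\theta$, the indicator has the form $\mathbf 1\{n_u>n'_v\}$. Only the order of these $2q$ numbers matters, so we may take them to be integers with $d=\lceil\log_22q\rceil$ bits. We use the standard decomposition of the greater-than function, with bits read from the most significant:
$$\mathbf 1\{n>n'\}=\sum_{j=1}^d\mathbf 1\{\text{the first $j-1$ bits agree}\}\,\operatorname{bit}_j(n)\,(1-\operatorname{bit}_j(n')).$$
Give each bit string an independent uniform sign. The indicator that two strings agree is the expected product of their signs. Choosing $\theta$ and $j$ uniformly as well, we obtain random functions $f_i,g_i:[q]\to[-1,1]$ with
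$$\Theta_i(u,v)=d\,\mathbb E[f_i(u)g_i(v)].\tag{8}$$

We treat the part of the tail containing $Y_{iu}$. Its envelopes are supported on the first $q$ columns. The part containing $Y_{i,q+v}$ is symmetric.

Put $P=(t/\sqrt q)A$, and let $Q$ consist of the first $q$ columns of $(\sqrt q/t)Y$. The part in question is $\sum_iP_{ai}Q_{iu}\Theta_i(u,v)$, and the columns of $Q$ have norm at most $1$. Let $\rho_a=\|P_{a\cdot}\|$, so that $\|\rho\|=\tilde O(t\sqrt q)$. Choose a probability vector $\pi$ with
$$\|P_{\cdot i}\|^2\le2\pi_i\|\rho\|^2,\qquad\|Q_{i\cdot}\|^2\le2\pi_iq.$$
Write $P=P^\flat+P^\sharp$, where $P^\sharp$ keeps the entries with $|P_{ai}|>t^4\rho_a\sqrt{\pi_i}$. Write $Q=Q^\flat+Q^\sharp$, where $Q^\sharp$ keeps those with $|Q_{iu}|>t^4\sqrt{\pi_i}$. Indices with $\pi_i=0$ or $\rho_a=0$ contribute nothing and are ignored.

**Step 4: the spiky terms have an envelope.** Replacing $P_{ai}Q_{iu}$ by $P^\flat_{ai}Q^\flat_{iu}$ changes the entry $(a,u,v)$ by at most
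$$D_{au}=\sum_i\bigl(|P^\sharp_{ai}||Q_{iu}|+|P^\flat_{ai}||Q^\sharp_{iu}|\bigr)\le\sum_i|P_{ai}||Q_{iu}|\le\rho_a.$$
The thresholds and the Cauchy–Schwarz inequality give
$$\sum_a\rho_a|P^\sharp_{ai}|\le2t^{-4}\|\rho\|^2\sqrt{\pi_i},\qquad\sum_u|Q_{iu}|\le q\sqrt{2\pi_i},$$
$$\sum_a\rho_a|P^\flat_{ai}|\le\|\rho\|^2\sqrt{2\pi_i},\qquad\sum_u|Q^\sharp_{iu}|\le2t^{-4}q\sqrt{\pi_i}.$$
Multiply along each line and sum over $i$:
$$\|D\|_F^2\le\sum_{a,u}\rho_aD_{au}\le6t^{-4}q\|\rho\|^2=\tilde O(q^2/t^2).$$

It remains to lower the rank. The entry $D_{au}$ is the inner product of a vector of norm $\rho_a$ depending on $a$ and a vector of norm at most $\sqrt2$ depending on $u$. By (E3) there is $D'$ of rank $\tilde O(t^4)$ with $|D'_{au}-D_{au}|\le t^{-2}\rho_a$. The matrix $D'+t^{-2}\rho\mathbf 1^\top$ dominates $D$ entrywise. Its Frobenius norm is at most $\|D\|_F+2t^{-2}\sqrt q\|\rho\|=\tilde O(q/t)$, so it is an envelope.

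**Step 5: a small network reproduces the flat terms.** Draw $i\sim\pi$ and then $f_i,g_i$ as in (8). Put
$$p(a)=\frac{P^\flat_{ai}}{t^4\rho_a\sqrt{\pi_i}},\qquad f(u)=\frac{Q^\flat_{iu}f_i(u)}{t^4\sqrt{\pi_i}},\qquad g(v)=g_i(v).$$
All values lie in $[-1,1]$. Replace each $f(u)$ and $g(v)$ by a conditionally independent random sign with that mean. Then
$$\sum_iP^\flat_{ai}Q^\flat_{iu}\Theta_i(u,v)=dt^8\rho_a\,\mathbb E[p(a)f(u)g(v)].$$
By (E1), some average of $n=\tilde O(t^{20})$ copies has error at most $t^{-2}\rho_a$ at every entry. This error has the envelope $t^{-2}\rho\mathbf 1^\top$.

For signs, $f(u)g(v)=\frac12(|f(u)+g(v)|-|f(u)-g(v)|)$. This takes four ReLU units with hidden rows of norm $\sqrt{2q}$. So the average is a network of width $4n$, with head norm at most $dt^8\|\rho\|/\sqrt n$ and hidden nuclear norm at most $4n\sqrt{2q}$. Its width is $\tilde O(\sqrt q)$ and its cost is $\tilde O(t^{19}q)=\tilde O(q^{3/2}/t)$. Let $F_{\rm flat}$ be the sum of this network and its counterpart for $Y_{i,q+v}$.

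**Step 6: assembly.** Steps 2, 4 and 5 give an envelope $M$ of $F-F_{\rm core}-F_{\rm flat}$. Define
$$F'(x)=F_{\rm core}(x)+F_{\rm flat}(x)-M\xi_x.$$
Then $0\le F(x)-F'(x)\le2M\xi_x$ entrywise. By (2), $\|F-F'\|_{\rm Lat}=\tilde O(t^{-1/4})=\tilde O(q^{-1/160})$.

Let the $r=\tilde O(t^4)$ columns of $V$ be an orthonormal basis of the row space of $M$. Then $M\xi=MV(\sigma(V^\top\xi)-\sigma(-V^\top\xi))$. This is a network of width $2r$ and cost $2r\|M\|_F=\tilde O(t^4q)$.

Hence $F'$ has width at most $q^{81/80}+\tilde O(\sqrt q)$ and rank at most $q^{39/40}+\tilde O(\sqrt q)$. By (3), its cost is at most $J+\tilde O(q^{3/2-1/60})$. These bounds imply the stated ones. ∎

### A.4 List counting

*Proof of Lemma 4.6.* Put $s=\lceil6\kappa^{1/3}N\rceil$ and $\beta=s/N$. We may assume $s\le|T|$. A square in the event is specified by three things: a set $S\subseteq T$ of $s$ cells whose labels lie in their lists, its restriction to $X\setminus S$, and its labels on $S$. There are at most $(e/\beta)^s$ sets $S$. The restriction determines $\mathcal D$ and hence the lists, which leaves at most $(\kappa q)^s$ choices on $S$.

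We count the restrictions row by row. Let $r_u$ and $c_v$ be the numbers of cells of $S$ in row $u$ and column $v$. For row $u$, form a zero-one matrix indexed by columns and symbols. If $(u,v)\in S$, line $v$ consists of ones. Otherwise it marks the $d_{uv}$ symbols not yet placed in column $v$.

Each filling of the row outside $S$ accounts for $r_u!$ terms of the permanent. By (E4), the number of fillings is at most
$$\frac{q^{r_u}}{r_u!}\prod_{v:(u,v)\notin S}(d_{uv}!)^{1/d_{uv}}.$$
Down column $v$, the numbers $d_{uv}$ are $q,q-1,\dots,c_v+1$, whatever symbols were chosen.

Put $\Pi=\prod_{d=1}^q(d!)^{q/d}$. Since $(d!)^{1/d}\ge d/e$, the number of restrictions is at most
$$\Pi\,\frac{(eq)^s}{\prod_ur_u!\prod_vc_v!}\le\Pi\Bigl(\frac{e^3}{\beta^2q}\Bigr)^s.$$
Here we used $\prod_ur_u!\ge\prod_u(r_u/e)^{r_u}\ge(\beta q/e)^s$, by convexity, and the same bound for columns.

The event thus contains at most $\Pi\,(e^4\kappa/\beta^3)^s\le\Pi e^{-s}$ squares, because $e^5<6^3$. Finally, $d!\le ed(d/e)^d$ gives $\log\Pi\le N(\log q-2)+O(q\log^2q)$. Divide by $|\mathcal L_q|\ge(q/e^2)^N$. ∎

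### A.5 The notch

*Proof of Lemma 4.7.* Apply Lemma 4.4 with $\delta=k^{-1/5}$ and $\eta=k^{-3/10}\log^3q$. For large $K$ the cover has entropy $o(\delta N)$. For each centre $\hat F$, put $S=\{x:\operatorname{mar}(\hat F,x)\le3/4\}$. These sets do not depend on the mask. By (E1) and a union bound, with probability $1-o(1)$ each of them with $|S|\ge\delta N$ has $|S\cap\Omega|>\alpha\delta N/4$.

Let $F$ be feasible and within $\delta$ of $\hat F$. The set $E=\{x:\|F(x)-\hat F(x)\|_\infty\ge1/8\}$ has at most $64\delta^2N\le\alpha\delta N/4$ cells. Outside $E$ the two margins differ by less than $1/4$. So $S\cap\Omega\subseteq E$, which forces $|S|<\delta N$. Every cell with $\operatorname{mar}(F,x)\le1/2$ lies in $S\cup E$, a set of at most $2\delta N$ cells. ∎

### A.6 External results used

**(E1) Concentration** (Bernstein; Hoeffding, 1963). Average $m$ independent copies of a variable with absolute value at most $R$ and second moment at most $\nu^2$. With probability at least $1-q^{-4}$, the average is within $O(\nu\sqrt{\log q/m}+R\log q/m)$ of its mean. A hypergeometric variable with mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$.

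**(E2) Dual Sudakov inequality** (Pajor and Tomczak-Jaegermann, 1986). Let $p$ be a seminorm on $\mathbb R^n$ and $\mathbf g$ a standard Gaussian vector. The Euclidean ball of radius $R$ has an $\varepsilon$-cover in $p$ with entropy $O((R\,\mathbb Ep(\mathbf g)/\varepsilon)^2)$.

**(E3) Dimension reduction** (Johnson and Lindenstrauss, 1984). Given $n$ Euclidean vectors and $\varepsilon\in(0,1)$, some linear map into dimension $O(\varepsilon^{-2}\log n)$ changes each inner product $\langle x,y\rangle$ between them by at most $\varepsilon\|x\|\|y\|$.

**(E4) Permanents and Latin squares.** A square zero-one matrix with positive row sums $d_i$ has permanent at most $\prod_i(d_i!)^{1/d_i}$ (Brègman, 1973). Also $|\mathcal L_q|\ge(q!)^{2q}/q^N\ge(q/e^2)^N$ (van Lint and Wilson, 2001, Chapter 17).

**(E5) Abelian subgroups** (Pyber, 1997). There is an absolute $\varepsilon>0$ such that every finite group of order $q$ has an abelian subgroup of order at least $2^{\varepsilon\sqrt{\log q}}$.
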